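# INTEGRATED SQUARE OF A DENSITY: THE PRICE OF A STANDARD ERROR UNDER ADAPTATION

Claude

*Autonomous unpublished manuscript*

We determine how accurately the variance of an adaptive estimator of $\int_{\mathbb R}f^2(x)\,dx$ can be estimated. Fix $s\in(0,1/4)$ and a sufficiently large ball of bounded nondegenerate densities in $B^s_{2,\infty}$. Consider estimators whose root mean squared error is $O((p_n/n)^{4s/(4s+1)})$ on the ball and $O(n^{-1/2})$ at its members of smoothness $1/4$, where $\sqrt{\log n}\le p_n=o(n^{1/2-2s})$. We prove that, for every such estimator and every variance estimator, the logarithm of the ratio of estimated to true variance is at least of order
$$\Delta_n=\frac{\log(n^{1/2-2s}/p_n)}{p_n}$$
in absolute value. This occurs at a fixed density, for infinitely many $n$, with probability bounded away from zero. We then attain the order $\Delta_n$, both when $p_n/\log n$ is bounded and when it diverges. In the second case the estimator is asymptotically normal and can be tuned without knowledge of $s$. Hence, at the optimal adaptive rate, the variance can be known only up to a factor $\exp(c\sqrt{\log n})$, and consistent standard errors exist exactly when $p_n/\log n\to\infty$.

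Keywords: adaptive estimation; variance estimation; U-statistic; lower bound; semiparametric inference

## 1 Introduction

### 1.1 Motivation and results overview

An estimate is usually reported with a standard error. For $T(f)=\int_{\mathbb R}f^2$, Delatte (2026) shows that a standard error is available at low regularity, provided that the smoothness $s$ of $f$ is known. For $s<1/4$, a kernel U-statistic has error of the optimal order $n^{-4s/(4s+1)}$, and its variance can be estimated with a relative error of the same order. Uncertainty quantification for adaptive estimators is left open in that paper (Section 1.1 and Remark 2.5).

It is reasonable to hope for an extension. Adaptation costs little in point estimation: $1/n$ is replaced by $\sqrt{\log n}/n$ in the rate. Moreover, the classical obstruction to adaptive confidence intervals is the bias, and a variance estimator does not have to account for the bias.

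We show that the extension is impossible, and we find what can be achieved instead. Call $p_n$ the *penalty* of an estimator that has error $(p_n/n)^{4s/(4s+1)}$ at smoothness $s<1/4$ and error $n^{-1/2}$ at smoothness $1/4$. Section 2.1 gives the exact definitions. The best possible order of $|\log(\hat V_n/\operatorname{Var}T_n)|$, over all estimators $T_n$ with this penalty and all variance estimators $\hat V_n$, is $\Delta_n$. Some cases are listed below.

| Penalty $p_n$ | Best possible estimation of the variance |
|---|---|
| $\sqrt{\log n}$ | up to a factor $\exp(c\sqrt{\log n})$ |
| $\log n$ | up to a constant factor |
| $\omega_n\log n$, with $\omega_n\to\infty$ and $\omega_n=n^{o(1)}$ | relative error $1/\omega_n$ |
| $n^\gamma$, with $0<\gamma<1/2-2s$ | relative error $n^{-\gamma}\log n$ |

The lower bound (Proposition 3.1) puts no restriction on the form of $T_n$ or $\hat V_n$. It therefore covers plug-in formulas, the bootstrap and subsampling. Its hypotheses and its conclusion concern fixed densities, so it cannot be avoided by giving up uniformity.

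The last two rows of the table are attained by softened thresholding of Haar U-statistics (Propositions 4.1 and 4.2). This construction depends only on the accuracy desired for the variance, and it adapts to all $s$ at once. The first two rows are attained by a variant tuned to $s$ and to the radius of the ball (Proposition 4.3).

Finally, we ask how much adaptation survives if the variance must be estimated as accurately as in Delatte (2026). The answer changes at $s=(\sqrt2-1)/4$. From this value up to $1/4$, no such estimator has a better rate than the U-statistic with bandwidth $1/n$ (Corollary 4.5).

### 1.2 Literature overview

The optimal rates for $T(f)$ are due to Bickel and Ritov (1988); see also Birgé and Massart (1995). Efromovich and Low (1996) identified the penalty $\sqrt{\log n}$ in the Gaussian model, where the theory was developed by Laurent and Massart (2000) and Cai and Low (2006). For densities, see Laurent (2005), Giné and Nickl (2008), Mukherjee, Tchetgen Tchetgen, and Robins (2015), and Cleanthous, Georgiadis, and Lepski (2024). Normal approximation and resampling with a deterministic bandwidth or truncation level are studied by Robins, Li, Tchetgen Tchetgen, and van der Vaart (2016), Cattaneo and Jansson (2022), and Delatte (2026). We know of no earlier result on variance estimation for adaptive estimators of $T(f)$ when $s<1/4$.

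The closest negative results are of three kinds.

- Leeb and Pötscher (2006) and Pötscher and Leeb (2009) show that the distributions of given selection and thresholding estimators cannot be estimated uniformly consistently. Beran (1997) links superefficiency to failure of the bootstrap. Our bound holds for all estimators, is pointwise, and gives the exact order of the error.
- Low (1997) shows that honest confidence intervals cannot adapt. Standard errors behave differently, since they become available at a logarithmic cost.
- Brown and Low (1996) and Derumigny and Schmidt-Hieber (2023) constrain the risk, bias and variance of arbitrary estimators. Our constraint is on how well the variance can be learned.

Several ingredients are borrowed. Perturbation by random signs is the device used by Birgé and Massart (1995), among others. One step in Lemma A.2 is an instance of the tensorization of maximal correlation of Witsenhausen (1975). A noise scale that may change only by a bounded factor between neighbors appears in the smooth sensitivity of Nissim, Raskhodnikova, and Smith (2007). Our variance estimator is built from the unbiased estimator of Delatte (2026), and our central limit theorem follows the martingale method of Hall (1984).

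### 1.3 Notations

We observe i.i.d. $X_1,\dots,X_n$ with density $f$ on $\mathbb R$, and write $P_f$, $\mathbb E_f$, $\operatorname{Var}_f$. The norms $\|\cdot\|_p$ refer to Lebesgue measure and $\|\cdot\|_{P,p}$ to $P_f$. For a symmetric kernel $k$, we set
$$U_n(k)=\binom n2^{-1}\sum_{a<b}k(X_a,X_b),\qquad kf(x)=\int k(x,y)f(y)\,dy.$$
The family $\mathcal D_j$ consists of the dyadic intervals of length $2^{-j}$. The Haar projection kernel $\Pi_j(x,y)$ equals $2^j$ if $x$ and $y$ lie in the same member of $\mathcal D_j$, and $0$ otherwise. The function $\psi_I$ equals $1$ on the left half of $I$, $-1$ on the right half, and $0$ elsewhere. Rates are written as errors, with negative exponents. We put $\beta=4s/(4s+1)$ and denote by $\Phi$ the standard normal distribution function.

## 2 Local regularity conditions and adaptive estimation

### 2.1 Penalty and accuracy

For $s\in(0,1/2)$, let
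$$\|f\|_{B^s_{2,\infty}}=\|f\|_2+\sup_{z\ne0}|z|^{-s}\|f(\cdot+z)-f\|_2,\qquad \sigma_L^2(f)=\int f^3-T(f)^2 .$$
We denote by $\mathcal F_s(M)$ the set of densities satisfying
$$\|f\|_\infty\le M,\qquad \|f\|_{B^s_{2,\infty}}\le M,\qquad \sigma^2_L(f)\ge 1/M.$$
The last condition is the nondegeneracy in the phrase "nondegenerate densities". On this class, $M^{-2}\le T(f)\le M$.

Let $s<1/4$. We say that $(T_n)$ is **adaptive with penalty $p_n$** if its root mean squared error is

- $O((p_n/n)^\beta)$ at each $f\in\mathcal F_s(M)$, and
- $O(n^{-1/2})$ at each $f\in\mathcal F_s(M)\cap B^{1/4}_{2,\infty}$.

We say that $(\hat V_n)$ has **accuracy $\varepsilon_n$** if
$$\log(\hat V_n/\operatorname{Var}_fT_n)=O_p(\varepsilon_n)\quad\text{at each } f\in\mathcal F_s(M).$$
The logarithm is infinite if the ratio is not in $(0,\infty)$. When $\varepsilon_n\to0$, accuracy is the usual relative error.

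**Remark 2.1.** The estimator $U_n(\Pi_j)$ with $2^j\asymp n$ has error $O(n^{-1/2}+n^{-2s})$ for every $s$. It thus achieves the penalty $n^{1/2-2s}$ without any data-driven choice. The penalties of interest are the smaller ones.

### 2.2 A subclass for the lower bound

Let $g_0=\frac32\mathbf 1_{[0,1/2)}+\frac12\mathbf 1_{[1/2,1)}$ and $c_s=(2^s-1)/4$. Define $\mathcal H_s$ as the set of functions
$$f=g_0+\sum_{j\ge1}d_j,\qquad d_j\in\operatorname{span}\{\psi_I:I\in\mathcal D_j,\ I\subset[0,1)\},\qquad \|d_j\|_\infty\le c_s2^{-js}.$$
These are densities on $[0,1)$ with values in $[1/4,7/4]$. The set $\mathcal H_s$ is compact in the uniform norm. Its *step densities*, those with finitely many nonzero $d_j$, are dense in it and belong to $B^{1/4}_{2,\infty}$. We check in Section A.1 that $\mathcal H_s\subset\mathcal F_s(M_s)$ for some constant $M_s$.

## 3 Variance estimation: a lower bound for all estimators

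Suppose that $T_n$ has error $r_n=(p_n/n)^\beta$ on $\mathcal H_s$ and a smaller error $q_n$ at step densities. We join a step density to a rough density by a chain of about $p_n$ links. Neighbors in the chain are hard to distinguish, and $T(f)$ rises by about $r_n/p_n$ per link.

The center of $T_n$ moves by only a few standard deviations per link. To keep up with $T(f)$, the standard deviation must therefore grow somewhere from $q_n$ to about $r_n/p_n$. But a variance that can be estimated with accuracy $\varepsilon_n$ changes only by a factor $e^{O(\varepsilon_n)}$ per link. The next result follows from this conflict. The proofs for this section are in Section A.2 of the Supplementary Material.

**Proposition 3.1.** *Let $s\in(0,1/4)$, $\alpha\in(0,1/2)$, $p_n\ge1$, $q_n\ge n^{-1/2}$ and $r_n=(p_n/n)^\beta$. Suppose that $G_n:=r_n/(p_nq_n)\to\infty$ and that*

*(i) $T_n-T(f)=O_p(r_n)$ at each $f\in\mathcal H_s$;*

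*(ii) $\mathbb E_g(T_n-T(g))^2=O(q_n^2)$ at each step density $g\in\mathcal H_s$.*

*Then there is $\kappa>0$ such that the following holds with $\rho_n=\exp(\kappa\,p_n^{-1}\log G_n)$. For every sequence of possibly randomized statistics $\hat V_n$ and every infinite set $\mathcal N$ of sample sizes, some $f\in\mathcal H_s$ satisfies*
$$P_f\Big(\hat V_n\notin\big[\rho_n^{-1}\operatorname{Var}_fT_n,\ \rho_n\operatorname{Var}_fT_n\big]\Big)>\alpha\tag{3.1}$$
*for infinitely many $n\in\mathcal N$.*

When $q_n=n^{-1/2}$, we have $G_n=(n^{1/2-2s}/p_n)^{1/(4s+1)}$. The exponent in $\rho_n$ is then a constant multiple of $\Delta_n$.

**Corollary 3.2.** *Let $s\in(0,1/4)$ and $M\ge M_s$. Let $(T_n)$ be adaptive with penalty $p_n$, where $1\le p_n=o(n^{1/2-2s})$.*

1. *If some variance estimator has accuracy $\varepsilon_n$, then $\liminf\varepsilon_n/\Delta_n>0$.*
2. *If $\hat V_n/\operatorname{Var}_fT_n\to1$ in probability at each $f\in\mathcal F_s(M)$, then $p_n/\log n\to\infty$.*
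3. *If $p_n=\sqrt{\log n}$, there is $c>0$ such that every variance estimator is wrong by a factor larger than $\exp(c\sqrt{\log n})$, at some fixed density, with probability above $0.49$, for infinitely many $n$.*

**Remark 3.1.** The parametric rate is not essential. If $q_n=n^{-\gamma}$ with $\beta<\gamma\le1/2$ and $p_n=n^{o(1)}$, then $\log G_n\asymp\log n$. Adaptation between two nonparametric rates is thus subject to the same bound. The estimator of Delatte (2026) escapes the bound because it has $p_n=1$ and $q_n=r_n$, so that $G_n=1$.

**Remark 3.2.** Step 2 of the proof shows that, for all large $n$, (3.1) holds at some density depending on $n$. That step also applies when the variance is replaced by the length of the shortest interval containing $T_n$ with probability $1-\alpha$, and (ii) is then needed only in probability. In this uniform sense, the obstruction is not an effect of rare events on second moments.

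## 4 Variance estimation: attaining the lower bound

### 4.1 Softened thresholding with consistent standard errors

The lower bound suggests a construction. A resolution level should be switched on gradually, with a weight that changes by at most a factor $e^{\varepsilon}$ when the data move by one standard deviation. This is the behavior of the derivative of
$$\varphi(y;\sigma,\varepsilon,\eta)=\frac\sigma\varepsilon\log\big(1-\eta+\eta e^{\varepsilon y/\sigma}\big),\qquad 0<\eta\le1.\tag{4.1}$$

Choose $\varepsilon_n\to0$ with $\varepsilon_n\ge n^{-1/2}$, and integers $0\le\nu_n\le\log_2\log n$. Put
$$j_*=\lceil\log_2n\rceil,\qquad j_0=j_*-\nu_n,\qquad j_i=j_*+i\ \ (i\ge1),\qquad \sigma_i=2^{i/2}n^{-1/2}\ \ (i\ge 0).$$
Let $J$ be the smallest integer $J\ge1$ with $\sigma_J\ge\min\{\varepsilon_n,(\log n)^{-2}\}$. Define $k_0=\Pi_{j_0}$ and $\eta_0=1$, and for $1\le i\le J$,
$$k_i=\Pi_{j_i}-\Pi_{j_{i-1}},\qquad\eta_i=2^{-i-\nu_n}.$$
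With $Y_i=U_n(k_i)$ and $\varphi_i=\varphi(\cdot\,;\sigma_i,\varepsilon_n,\eta_i)$, the estimator and its variance estimator are
$$\hat T_n=\sum_{i=0}^J\varphi_i(Y_i),\qquad \hat V_n=\sum_{i,l=0}^J\varphi_i'(Y_i)\,\varphi_l'(Y_l)\,\hat\Sigma_{il}.$$
Here
$$\hat\Sigma_{il}=\frac{4(n-2)\upsilon_1+2\upsilon_3-(4n-6)\upsilon_2}{n(n-1)},$$
where $\upsilon_1,\upsilon_2,\upsilon_3$ are the respective averages, over distinct indices, of
$$k_i(X_a,X_b)k_l(X_a,X_c),\qquad k_i(X_a,X_b)k_l(X_c,X_d),\qquad k_i(X_a,X_b)k_l(X_a,X_b).$$
This is the bilinear form of the estimator in Section 4.1 of Delatte (2026), and it is unbiased for $\Sigma_{il}=\operatorname{Cov}(Y_i,Y_l)$. Neither $\hat T_n$ nor $\hat V_n$ depends on $s$ or $M$. The next two results are proved in Section A.3.

**Proposition 4.1.** *For every $s\in(0,1/2)$ and $M$, uniformly over $f\in\mathcal F_s(M)$,*
$$\mathbb E_f\left|\frac{\hat V_n}{\operatorname{Var}_f\hat T_n}-1\right|=O(\varepsilon_n),\qquad \sup_x\left|P_f\left(\frac{\hat T_n-\mathbb E_f\hat T_n}{(\operatorname{Var}_f\hat T_n)^{1/2}}\le x\right)-\Phi(x)\right|\to0 .$$

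**Proposition 4.2.** *The following hold uniformly over $f\in\mathcal F_s(M)$.*

1. *For $s\in(0,1/2)$, $\|\hat T_n-T(f)\|_{P,2}=O\big(n^{-1/2}+(2^{\nu_n}/n)^{2s}\big)$.*
2. *If $s<1/4$, $1\le p_n\le n^{1/2-2s}$ and $1+\nu_n+\log(n^{1/2-2s}/p_n)=O(p_n\varepsilon_n)$, then*
$$\|\hat T_n-T(f)\|_{P,2}=O\big((p_n/n)^\beta\big).$$
*In particular, one may take $p_n=\varepsilon_n^{-1}\log n$ whenever this is at most $n^{1/2-2s}$.*
3. *If $s>1/4$ and $\nu_n\to\infty$, then*
$$\Big\|\hat T_n-T(f)-\frac2n\sum_{a=1}^n\big(f(X_a)-T(f)\big)\Big\|_{P,2}=o(n^{-1/2}).$$

**Remark 4.1.** The transition $s=1/4$ creates no difficulty for the standard error. With $\nu_n=0$, the error is $O(n^{-1/2})$ for all $s\ge1/4$. With $\nu_n\to\infty$, the estimator is efficient for $s>1/4$, and its risk bound at $s=1/4$ loses the arbitrarily slowly growing factor $2^{\nu_n/2}$.

**Remark 4.2.** The Wald interval based on $\hat V_n$ has asymptotically exact coverage for $\mathbb E_f\hat T_n$ at every $s$. In case 3 it also has asymptotically exact coverage for $T(f)$. For $s\le1/4$, coverage of $T(f)$ still requires an allowance for the bias.

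### 4.2 Penalties between $\sqrt{\log n}$ and $\log n$

For these penalties the variance cannot be estimated consistently, and it may be determined by moderate deviations. The bound of Section 3 is nevertheless sharp. The proof is in Section A.4.

**Proposition 4.3.** *Let $s\in(0,1/4)$, $M\ge M_s$ and $\sqrt{\log n}\le p_n=O(\log n)$. There is an estimator, depending on $s$, $M$ and $p_n$, that is adaptive with penalty $p_n$ and admits a variance estimator with accuracy $p_n^{-1}\log n$.*

**Remark 4.3.** Proposition 4.3 matches the hypotheses of Corollary 3.2, which involve a single value of $s$. In this range of penalties, we do not claim the same accuracy for one estimator that adapts to all $s$ simultaneously.

### 4.3 The exact trade-off

The preceding results combine as follows. Both corollaries are proved in Section A.5.

**Corollary 4.4.** *Let $s\in(0,1/4)$, $M\ge M_s$ and $\sqrt{\log n}\le p_n=o(n^{1/2-2s})$, where $p_n/\log n$ is bounded or tends to infinity. There exist an estimator adaptive with penalty $p_n$ and a variance estimator with accuracy $\varepsilon_n$ if and only if $\liminf\varepsilon_n/\Delta_n>0$.*

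The accuracy in Proposition 4.2 of Delatte (2026) is $n^{-\beta}$ when $s<1/4$. Keeping it is expensive.

**Corollary 4.5.** *Let $s\in(0,1/4)$ and $M\ge M_s$. Consider the estimators that have root mean squared error $O(n^{-1/2})$ at each $f\in\mathcal F_s(M)\cap B^{1/4}_{2,\infty}$ and admit a variance estimator with accuracy $n^{-\beta}$. One of them has root mean squared error $O(r_n^*)$ on $\mathcal F_s(M)$, where*
$$r_n^*=\begin{cases}(\log n)^{\beta}\,n^{-4s/(4s+1)^2}&\text{if } s<(\sqrt2-1)/4,\\ n^{-2s}&\text{if } s\ge(\sqrt2-1)/4.\end{cases}$$
*For no sequence $r_n=o(r_n^*)$ does one of them have error $O_p(r_n)$ at each $f\in\mathcal F_s(M)$.*

# Supplementary Material

## A Proofs

Throughout, $n$ is large, and $c,C$ are positive constants that may change from line to line. A quantity is *negligible* if it is $O(n^{-k})$ for every $k$.

### A.1 Preliminary bounds

For $f\in\mathcal F_s(M)$ and $j\ge0$,
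$$\|f-\Pi_jf\|_2^2=2^{j-1}\sum_{I\in\mathcal D_j}\iint_{I\times I}(f(x)-f(y))^2\,dx\,dy\le2^{j-1}\int_{|z|\le2^{-j}}\|f(\cdot+z)-f\|_2^2\,dz\le M^22^{-2js}.\tag{A.1}$$

We next check that $\mathcal H_s\subset\mathcal F_s(M_s)$. The function $d_j$ has at most $2^{j+2}$ jumps, so
$$\|d_j(\cdot+z)-d_j\|_2\le2c_s2^{-js}\min\{1,(2^{j+2}|z|)^{1/2}\}.$$
Since $s<1/2$, the sum over $j$ is at most $C|z|^s$. The same bound holds for $g_0$. Moreover, $f(X_1)\ge5/4$ with probability $3/4$ and $f(X_1)\le3/4$ otherwise. Hence $\sigma_L^2(f)=\operatorname{Var}f(X_1)\ge3/64$.

**Lemma A.1.** *Let $\|f\|_\infty\le M$ and $n^{-1/2}\le\sigma\le2(\log n)^{-2}$. Let $k$ be symmetric, with $|k|\le2n^2\sigma^2$ and $\sup_x\int|k(x,y)|\,dy\le2$. Then, with $C=C(M)$,*
$$P_f\big(|U_n(k)-\mathbb EU_n(k)|>C\sigma u\big)\le8e^{-u},\qquad1\le u\le(\log n)^2.$$

*Proof.* The first Hoeffding projection of $k$ is bounded by $4M$. By Hoeffding's inequality, the linear term is at most $C\sqrt{u/n}$ in absolute value with probability at least $1-2e^{-u}$.

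Let $W$ be the degenerate part of $k$. Theorem 3.4 of Houdré and Reynaud-Bouret (2003) implies that, with probability at least $1-6e^{-u}$,
$$\Big|\sum_{a<b}W(X_a,X_b)\Big|\le C\Big\{n(\mathbb EW^2)^{1/2}(\sqrt u+u)+\big(n\sup_x\mathbb EW^2(x,X_1)\big)^{1/2}u^{3/2}+\|W\|_\infty u^2\Big\}.$$
Both $\sup_x\mathbb EW^2(x,X_1)$ and $\|W\|_\infty$ are at most $Cn^2\sigma^2$. The right side is therefore at most $Cn^2\sigma(u+n^{-1/2}u^{3/2}+\sigma u^2)\le Cn^2\sigma u$. □

### A.2 Proofs for the lower bound

A chain of mixtures is easy to build, but the variance of $T_n$ is a function of a single density. The next lemma replaces each mixture by one of its members.

**Lemma A.2.** *Let $s,p_n,q_n,r_n$ be as in Proposition 3.1, and let $A,\delta>0$. There is $C_1=C_1(s,A,\delta)$ with the following property. For any step density $g\in\mathcal H_s$, any real statistics $T_n,\hat V_n$, and all large $n$, there are $K\le C_1p_n$ and $f^{(0)}=g,f^{(1)},\dots,f^{(K)}\in\mathcal H_s$ such that:*

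1. *$\max_k\|f^{(k)}-g\|_\infty\to0$ and $T(f^{(K)})\ge T(g)+2Ar_n$;*
2. *for $S\in\{T_n,\hat V_n\}$, every interval $\mathcal I$, and $1\le k\le K$,*
$$|P_{f^{(k)}}(S\in\mathcal I)-P_{f^{(k-1)}}(S\in\mathcal I)|\le\delta.$$

*Proof.* (*Part A: the family.*) Put $t_n=2Ar_n$. Let $j$ be the largest integer with $c_s2^{-js}\ge2\sqrt{t_n}$, and let $h=2^{-j}$. Since $r_n^{1+1/(4s)}=p_n/n$, we have
$$h^{2s}\asymp r_n,\qquad n\sqrt h\asymp p_n/r_n,\qquad nh\le CG_n^{-2}\to0,$$
with constants depending only on $s$ and $A$. In particular $t_n=o(n^{-2s})$.

For large $n$, the density $g$ is constant on each $I\in\mathcal D_j$. For $0\le t\le t_n$ and signs $\omega=(\omega_I)$ indexed by the intervals $I\in\mathcal D_j$ in $[0,1)$, set
$$f_{t,\omega}=g\Big(1+\sqrt t\sum_I\omega_I\psi_I\Big).$$
Then $f_{t,\omega}\in\mathcal H_s$, $\|f_{t,\omega}-g\|_\infty\le2\sqrt{t_n}$, and $T(f_{t,\omega})=(1+t)T(g)\ge T(g)+t$.

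Write $P_{t,\omega}$ for the law of the sample, and $\bar P_t$ for its average over uniform $\omega$. An observation is described by its interval $I$, its sign $\psi_I(X_a)$, and its position within the half-interval. The positions are uniform and independent of everything else. The $\sigma$-field $\mathcal G$ generated by the interval labels has the same law for all $(t,\omega)$.

Let $N_I$ be the number of observations in $I$. It is binomial with mean at most $2nh\le1$. Hence
$$\sum_IP(N_I>\log n)\le\frac n{\lceil\log n\rceil!}\to0,\qquad\sum_I\mathbb E\big[N_I^4\mathbf 1\{N_I\ge2\}\big]\le Cn^2h.\tag{A.2}$$

(*Part B: neighboring mixtures.*) Under $\bar P_t$ and given $\mathcal G$, the sign vectors of different intervals are independent. In an interval containing $N$ observations, the signs $e\in\{\pm1\}^N$ have density
$$L_t(e)=\tfrac12\prod_a(1+\sqrt t\,e_a)+\tfrac12\prod_a(1-\sqrt t\,e_a)=\sum_{k\ge0}t^k\sum_{|\mathcal S|=2k}\prod_{a\in\mathcal S}e_a$$
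with respect to the uniform law. This does not depend on $t$ if $N\le1$. If $N\le\log n$, then $N\sqrt{t_n}\le1/2$, so
$$L_t\ge\tfrac12,\qquad|\partial_tL_t|\le\sum_{k\ge1}\frac{kt^{k-1}N^{2k}}{(2k)!}\le N^2.$$
The squared Hellinger distance between $L_t$ and $L_{t'}$ is thus at most
$$N^4|t-t'|^2\mathbf 1\{N\ge2\}+2\cdot\mathbf 1\{N>\log n\}.$$
Sum over intervals, average over $\mathcal G$, and use (A.2). For an absolute constant $C_0$, this gives
$$\sup_D|\bar P_t(D)-\bar P_{t'}(D)|\le C_0n\sqrt h\,|t-t'|+o(1),\tag{A.3}$$
uniformly in $t,t'\le t_n$.

(*Part C: one member represents the mixture.*) Fix an event $D$, which may involve auxiliary randomization. Draw $\omega$ uniformly and then draw the sample. Given the sample, the $\omega_I$ are independent with means
$$\pi_I=\tanh\Big(\operatorname{artanh}(\sqrt t)\sum_{a}\psi_I(X_a)\Big),\qquad|\pi_I|\le\min\{1,2N_I\sqrt t\}.$$
Given $\mathcal G$, the $\pi_I$ are independent and centered. The products $\pi_{\mathcal S}=\prod_{I\in\mathcal S}\pi_I$ are therefore conditionally orthogonal.

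The Fourier–Walsh coefficient of $\omega\mapsto P_{t,\omega}(D\mid\mathcal G)$ at a set $\mathcal S$ equals $\mathbb E[\mathbf 1_D\pi_{\mathcal S}\mid\mathcal G]$. By Bessel's inequality,
$$\operatorname{Var}_\omega P_{t,\omega}(D\mid\mathcal G)\le\max_{\mathcal S\ne\emptyset}\mathbb E[\pi_{\mathcal S}^2\mid\mathcal G]\le\min\{1,4t\max_IN_I^2\}.$$
The law of $\mathcal G$ does not depend on $\omega$. Jensen's inequality and (A.2) thus yield
$$\operatorname{Var}_\omega P_{t,\omega}(D)\le\gamma_n^2:=4t_n(\log n)^2+\frac n{\lceil\log n\rceil!}\to0.$$

Let $L=\lceil1/\gamma_n\rceil$, and let $x_b$ be the $b/L$ quantile of a statistic $S$ under $\bar P_t$, for $1\le b<L$. Apply the last bound to the events $\{S\le x_b\}$ and $\{S<x_b\}$. By monotonicity of distribution functions,
$$\mathbb E_\omega\sup_x|P_{t,\omega}(S\le x)-\bar P_t(S\le x)|\le1/L+\sqrt{2L}\,\gamma_n\to0.$$
Hence, for each $t$, some $\omega(t)$ makes this supremum $o(1)$ for both $S=T_n$ and $S=\hat V_n$, uniformly in $t$.

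Take $K=\lceil2C_0t_nn\sqrt h/\delta\rceil$, which is at most $C_1p_n$. Let $f^{(k)}=f_{t,\omega(t)}$ at $t=kt_n/K$. By (A.3), the difference in claim 2 is at most $\delta/2+o(1)$. □

**Proof of Proposition 3.1.** Write $v_n(f)=\operatorname{Var}_fT_n$. For fixed $n$, likelihood ratios between members of $\mathcal H_s$ are bounded. They tend uniformly to $1$ when the densities converge uniformly.

Since $v_n(f)=\min_c\mathbb E_f(T_n-c)^2$, assumption (ii) at $g_0$ shows that $v_n$ is finite and continuous on $\mathcal H_s$ for large $n$. By Fatou's lemma, the probability in (3.1) is lower semicontinuous in $f$. So is $P_f(|T_n-T(f)|>Ar_n)$.

(*Step 1.*) For $A\in\mathbb N$, consider the closed set
$$\{f\in\mathcal H_s:\ P_f(|T_n-T(f)|>Ar_n)\le\alpha\text{ for all }n\ge A\}.$$
By (i), these sets cover $\mathcal H_s$. By Baire's theorem, one of them contains a nonempty open subset $\mathcal O$ of $\mathcal H_s$. Fix that $A$, fix $0<\delta<1-2\alpha$, and put $\kappa=1/(4C_1)$ with $C_1$ from Lemma A.2.

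(*Step 2.*) Let $B_n$ be the set of $f\in\mathcal H_s$ satisfying (3.1). We claim that every nonempty open $\mathcal O'\subset\mathcal O$ meets $B_n$ for all large $n$.

Choose a step density $g\in\mathcal O'$. For large $n$, the chain of Lemma A.2 lies in $\mathcal O'$. Suppose that it avoids $B_n$. We use the following consequence of $\delta<1-2\alpha$: if $S\in\{T_n,\hat V_n\}$ lies in one interval with probability at least $1-\alpha$ under $f^{(k-1)}$, and in another with probability at least $1-\alpha$ under $f^{(k)}$, then the two intervals intersect.

Applied to $\hat V_n$, this gives $v_n(f^{(k)})\le\rho_n^2v_n(f^{(k-1)})$. By (ii),
$$\max_kv_n(f^{(k)})^{1/2}\le Cq_n\rho_n^K\le Cq_nG_n^{1/4}.$$
Let $\mathcal I_k$ be the closed interval with center $\mathbb E_{f^{(k)}}T_n$ and radius $(v_n(f^{(k)})/\alpha)^{1/2}$. By Chebyshev's inequality, it contains $T_n$ with probability at least $1-\alpha$ under $f^{(k)}$. Consecutive intervals therefore intersect, and their union is an interval of length at most
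$$Cp_nq_nG_n^{1/4}=Cr_nG_n^{-3/4}=o(r_n).$$

By (ii), $\mathcal I_0$ contains a point within $O(q_n)=o(r_n)$ of $T(g)$. Since $f^{(K)}\in\mathcal O$ and $1-\alpha>1/2$, the interval $\mathcal I_K$ contains a point within $Ar_n$ of $T(f^{(K)})\ge T(g)+2Ar_n$. The union thus has length at least $(A-o(1))r_n$. This contradiction proves the claim.

(*Step 3.*) Each $B_n$ is open. By Step 2, for every large $m$, the set $\mathcal O\cap\bigcup_{n\in\mathcal N,\,n\ge m}B_n$ is open and dense in $\mathcal O$. By Baire's theorem, these sets have a common point. □

**Proof of Corollary 3.2.** Apply Proposition 3.1 with $q_n=n^{-1/2}$, so that $\log\rho_n=\kappa\Delta_n/(4s+1)$.

If claim 1 fails, take $\mathcal N$ along which $\varepsilon_n/\Delta_n\to0$. The probability in (3.1) then tends to zero along $\mathcal N$ for every $f$, a contradiction. If claim 2 fails, take $\mathcal N$ along which $p_n=O(\log n)$. Then $\Delta_n$ is bounded away from zero along $\mathcal N$, and the same contradiction follows. Claim 3 is the case $\alpha=0.49$. □

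### A.3 Proofs for the softened thresholding estimator

All bounds in this section are uniform over $\mathcal F_s(M)$. Write $\varepsilon=\varepsilon_n$ and
$$\theta_i=\mathbb EY_i=\|k_if\|_2^2,\qquad w_i=\varphi_i'(\theta_i),\qquad H=\sum_{i=0}^Jw_ik_i,$$
$$\tau^2=\sum_{i=0}^Jw_i^2\sigma_i^2,\qquad v=\operatorname{Var}U_n(H),\qquad m_i=n^2\sigma_i^2.$$
The $k_i$ are kernels of mutually orthogonal projections, and
$$|k_i|\le2m_i,\qquad\sup_x\int|k_i(x,y)|\,dy\le2,\qquad\sigma_J\le\sqrt2\min\{\varepsilon,(\log n)^{-2}\}.\tag{A.4}$$
We have $w_0=1$, so $\tau^2\ge1/n$. Since $\theta_i\ge0$, we also have $1\ge w_i\ge\eta_i\ge1/n$. The identity $\sigma_{i\wedge l}^2=\sigma_i\sigma_l2^{-|i-l|/2}$ gives
$$\sum_{i,l}w_iw_l\sigma_{i\wedge l}^2\le C\tau^2.\tag{A.5}$$

Let $\Gamma(x)=\min\{(e^{\varepsilon x}-1)/\varepsilon,\ n^{3/2}\}$. We have $0\le(\log\varphi_i')'\le\varepsilon/\sigma_i$ and $|\varphi_i'-w_i|\le1\le\varepsilon w_in^{3/2}$. Hence
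$$|\varphi_i'(y)-w_i|\le\varepsilon w_i\,\Gamma(|y-\theta_i|/\sigma_i).\tag{A.6}$$
Let $Z_i=|Y_i-\theta_i|/\sigma_i$. For each fixed $p$,
$$\mathbb E\big[(1+Z_i)^p\,\Gamma(Z_i+2)^p\big]\le C_p.\tag{A.7}$$
Indeed, on $\{Z_i\le C(\log n)^2\}$ this follows from Lemma A.1, the bound $\Gamma(x)\le xe^{\varepsilon x}$, and $\varepsilon\to0$. The complementary event has negligible probability, and the integrand is bounded by a power of $n$.

Define $R_i(y)=\int_{\theta_i}^y(\varphi_i'(u)-w_i)\,du$ and $\mu=\sum_i\varphi_i(\theta_i)$. Then
$$\hat T_n=\mu+U_n(H)-\mathbb EU_n(H)+\sum_{i\ge1}R_i(Y_i),\qquad\|R_i(Y_i)\|_{P,2}\le C\varepsilon w_i\sigma_i,\tag{A.8}$$
where the bound follows from (A.6) and (A.7).

**Lemma A.3.** *We have $|\Sigma_{il}|\le C\sigma^2_{i\wedge l}$ and $v\asymp\tau^2$. Moreover, $v^{-1/2}(U_n(H)-\mathbb EU_n(H))$ converges to $N(0,1)$ in Kolmogorov distance.*

*Proof.* (*Part A: the variance.*) For symmetric kernels $k,k'$,
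$$\operatorname{Cov}(U_n(k),U_n(k'))=\frac{4(n-2)}{n(n-1)}\operatorname{Cov}(kf(X_1),k'f(X_1))+\frac2{n(n-1)}\operatorname{Cov}(k(X_1,X_2),k'(X_1,X_2)).\tag{A.9}$$
With (A.4), this gives $|\Sigma_{il}|\le C(n^{-1}+n^{-2}m_{i\wedge l})\le C\sigma_{i\wedge l}^2$. Then (A.5) gives $v\le C\tau^2$.

For the lower bound, note that $\|Hf-f\|_2\le\|f-\Pi_{j_0}f\|_2\to0$. Thus $\operatorname{Var}Hf(X_1)\ge1/(2M)$. Also $0\le\mathbb EH(X_1,X_2)\le M$. By (A.9), it suffices to prove that
$$\mathbb EH^2(X_1,X_2)\ge cn^2\sum_{i\ge1}w_i^2\sigma_i^2.$$

Let $S_i=\sum_{l\le i}w_lk_l(x,x)$, which does not depend on $x$. For $1\le i<J$, let $\Omega_i$ be the event that $X_1,X_2$ share an interval of $\mathcal D_{j_i}$ but not of $\mathcal D_{j_i+1}$. Let $\Omega_J$ be the event that they share an interval of $\mathcal D_{j_J}$. These events are disjoint, and by (A.1),
$$P(\Omega_i)\ge2^{-j_i}\big(\|\Pi_{j_i}f\|_2^2-\tfrac12\|\Pi_{j_i+1}f\|_2^2\big)\ge2^{-j_i}T(f)/4.$$
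We have $H=2S_i-S_{i+1}$ on $\Omega_i$ for $i<J$, and $H=S_J$ on $\Omega_J$. Put $a_i=2^{-j_i/2}S_i$ and $a_{J+1}=0$. By the triangle inequality in $\ell^2$,
$$\mathbb EH^2\ge c\sum_{i=1}^J(2a_i-\sqrt2\,a_{i+1})^2\ge c(2-\sqrt2)^2\sum_{i=1}^Ja_i^2.$$
Finally, $a_i\ge2^{-j_i/2}w_ik_i(x,x)\ge nw_i\sigma_i/2$.

(*Part B: normality.*) Let $H_1$ and $W$ be the first and second Hoeffding projections of $H$. Since $J\le C\log n$, (A.4) shows that $\|H_1\|_\infty$ and $\sup_x\mathbb E|W(x,X_1)|$ are at most $C\log n$. By orthogonality, $\int H^2(x,y)\,dy=\sum_iw_i^2k_i(x,x)\le2n^2\tau^2$. Together with the Cauchy–Schwarz inequality, this gives
$$\sup_x\mathbb EW^2(x,X_1)\le Cn^2\tau^2,\qquad\|W\|_\infty\le Cn^2\sum_iw_i\sigma_i^2\le Cn^2\tau\sigma_J.$$
The operator $H$ is a contraction of $L^2(\mathbb R)$. Hence the operator with kernel $W$ on $L^2(f(x)\,dx)$ has norm at most $M$. Therefore $W_2(x,y)=\mathbb E[W(x,X_1)W(y,X_1)]$ satisfies
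$$\mathbb EW_2^2(X_1,X_2)\le M^2\,\mathbb EW^2\le Cn^2\tau^2.$$

The centered statistic is the sum of the martingale differences
$$\xi_a=\frac2nH_1(X_a)+\binom n2^{-1}\sum_{b<a}W(X_a,X_b).$$
Let $V=\sum_a\mathbb E[\xi_a^2\mid X_1,\dots,X_{a-1}]$, so that $\mathbb EV=v$. By Heyde and Brown (1970), the Kolmogorov distance in question is at most $C\{v^{-2}(\sum_a\mathbb E\xi_a^4+\operatorname{Var}V)\}^{1/5}$. The bounds above give
$$\sum_a\mathbb E\xi_a^4\le C\{n^{-3}(\log n)^4+n^{-6}\mathbb EW^4+n^{-1}\tau^4\}\le C\{n^{-3}(\log n)^4+\sigma_J^2\tau^4\}=o(\tau^4).$$

Put $W_1(x)=\mathbb E[H_1(X_1)W(x,X_1)]$, which is $O((\log n)^2)$. Up to an additive constant, $V$ is the sum of the terms $W_1(X_b)$, $W_2(X_b,X_b)$ and $W_2(X_b,X_{b'})$ with $b<b'$. Their deterministic coefficients are $O(n^{-2})$, $O(n^{-3})$ and $O(n^{-3})$, respectively. The kernel $W_2$ is degenerate, so
$$\operatorname{Var}V\le C\{n^{-3}(\log n)^4+n^{-1}\tau^4+n^{-2}\tau^2\}=o(\tau^4).\qquad\square$$

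Summing the bounds in (A.8) would lose a factor $\sqrt J$. The next lemma avoids this loss.

**Lemma A.4.** *We have $\operatorname{Var}\sum_{i\ge1}R_i(Y_i)\le C\varepsilon^2\tau^2$.*

*Proof.* The term $i=1$ is covered by (A.8). For $i\ge2$, write $Y_i=Y_i^-+D_i$, where $D_i$ collects the summands involving $X_n$. By symmetry and the Efron–Stein inequality,
$$\operatorname{Var}\sum_{i\ge2}R_i(Y_i)\le n\,\mathbb E\Big(\sum_{i\ge2}\big(R_i(Y_i)-R_i(Y_i^-)\big)\Big)^2.\tag{A.10}$$

Let $N_i$ count the indices $a<n$ for which $X_a$ and $X_n$ share an interval of $\mathcal D_{j_i-1}$. Then $|D_i|\le4\sigma_i^2N_i$ and $N_i\le N_2$. The event $\Omega=\{N_2\le\log n\}$ fails with probability at most $M^{\lceil\log n\rceil}/\lceil\log n\rceil!$, which is negligible. Since $|R_i'|\le1$ and $\varepsilon^2\tau^2\ge n^{-2}$, we may discard $\Omega^c$ in (A.10).

On $\Omega$, (A.4) gives $|D_i|\le\sigma_i$. By (A.6),
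$$|R_i(Y_i)-R_i(Y_i^-)|\le4\varepsilon w_i\sigma_i^2\,\Gamma_iN_i,\qquad\Gamma_i:=\Gamma\big(|Y_i^--\theta_i|/\sigma_i+1\big).$$
The variable $\Gamma_i$ depends only on $X_1,\dots,X_{n-1}$. It is at most $\Gamma(Z_i+2)$ on $\Omega$ and at most $n^{3/2}$ everywhere. Thus $\mathbb E\Gamma_i^4\le C$.

Let $Q$ count the ordered pairs $a,b<n$, including those with $a=b$, for which $X_a$ and $X_b$ share an interval of $\mathcal D_{j_*}$. For each $a$, the number of such $b\ne a$ is stochastically dominated by a binomial variable with mean $M$. Hence $\|Q\|_{P,2}\le Cn$. For $2\le i\le l$,
$$\mathbb E[N_iN_l\mid X_1,\dots,X_{n-1}]\le M2^{1-j_l}Q\le2MQ/m_l.$$
By Hölder's inequality, $\mathbb E[\Gamma_i\Gamma_lN_iN_l]\le C/(n\sigma_l^2)$. The contribution of $\Omega$ to (A.10) is therefore at most $C\varepsilon^2\sum_{i\le l}w_iw_l\sigma_i^2$, and (A.5) concludes. □

**Lemma A.5.** *We have $\|\hat\Sigma_{il}-\Sigma_{il}\|_{P,2}\le C\varepsilon\sigma_{i\wedge l}^2$.*

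*Proof.* Unbiasedness follows from (A.9). The Hoeffding decomposition shows that the average over distinct indices of a kernel $F$ of order at most four has variance at most
$$C\sum_{\mathcal S\ne\emptyset}n^{-|\mathcal S|}\,\mathbb E\big(\mathbb E[F\mid X_a,\ a\in\mathcal S]\big)^2.$$
Take $i\le l$ without loss of generality. By (A.4), these second moments are bounded by constant multiples of the following entries.

| Size of $\mathcal S$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\upsilon_1$ | $1$ | $m_l$ | $m_im_l$ | |
| $\upsilon_2$ | $1$ | $m_l$ | $m_l$ | $m_im_l$ |
| $\upsilon_3$ | $m_i^2$ | $m_i^2m_l$ | | |

For $\upsilon_1$ and $\mathcal S=\{b,c\}$, we used that the conditional expectation is bounded by $Cm_i$ and has $L^1$ norm at most $C$.

Since $m_i\ge n$, the variances of $\upsilon_1$ and $\upsilon_2$ are at most $Cn\sigma_i^2\sigma_l^2$. The variance of $\upsilon_3$ is at most $Cm_i^2\sigma_l^2$. Hence
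$$\|\hat\Sigma_{il}-\Sigma_{il}\|_{P,2}\le C(n^{-1/2}\sigma_i\sigma_l+\sigma_i^2\sigma_l)\le C\sigma_i^2\sigma_J\le C\varepsilon\sigma_i^2.\qquad\square$$

**Proof of Proposition 4.1.** By (A.8) and Lemmas A.3 and A.4, we have $\operatorname{Var}\hat T_n=v(1+O(\varepsilon))$, and the normal approximation follows.

By (A.6) and (A.7), $\|\varphi_i'(Y_i)-w_i\|_{P,4}\le C\varepsilon w_i$. Since $v=\sum_{i,l}w_iw_l\Sigma_{il}$, Hölder's inequality, Lemmas A.3 and A.5, and (A.5) give
$$\mathbb E|\hat V_n-v|\le C\varepsilon\sum_{i,l}w_iw_l\sigma_{i\wedge l}^2\le C\varepsilon v.\qquad\square$$

**Proof of Proposition 4.2.** We use four facts:
$$\|\varphi_i(Y_i)-\varphi_i(\theta_i)\|_{P,2}\le Cw_i\sigma_i,\qquad w_i\sigma_i\le e\eta_i\sigma_i+\theta_i,$$
$$0\le\theta_i-\varphi_i(\theta_i)\le\min\Big\{\theta_i,\frac{\sigma_i}\varepsilon\log\frac1{\eta_i}\Big\},\qquad T(f)-\mu=\sum_{i\ge1}\big(\theta_i-\varphi_i(\theta_i)\big)+\|f-\Pi_{j_J}f\|_2^2.$$
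The first follows from (A.7) and (A.8). The second holds because $w_i\le e\eta_i$ when $\theta_i\le\sigma_i$, and $w_i\le1$ always. The last two follow from (4.1) and orthogonality.

Put $b_n=\|f-\Pi_{j_0}f\|_2^2\le M^2(2^{\nu_n}/n)^{2s}$. The first three facts give
$$\|\hat T_n-Y_0\|_{P,2}\le C\sum_{i\ge1}(\eta_i\sigma_i+\theta_i)\le C(2^{-\nu_n}n^{-1/2}+b_n).$$
The statistic $Y_0$ has bias $-b_n$. Its linear term differs from $\frac2n\sum_a(f(X_a)-T(f))$ by a variable with variance at most $4Mb_n/n$. Its degenerate term has variance at most $C2^{-\nu_n}/n$. Claims 1 and 3 follow.

For claim 2, let $r_n=(p_n/n)^\beta$, so that $n^{-1/2}\le r_n\le n^{-2s}$. Let $i^*\ge1$ be the smallest integer with $(n2^{i^*})^{-2s}\le r_n$. Then
$$\sigma_{i^*}\asymp r_n/p_n,\qquad i^*\le C\big(1+\log(n^{1/2-2s}/p_n)\big).$$
The levels $i\le i^*$ contribute at most $C\sigma_{i^*}(i^*+\nu_n)/\varepsilon\le Cr_n$ to the error. By (A.1), the levels $i>i^*$ contribute at most
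$$C\sum_{i>i^*}(\eta_i\sigma_i+\theta_i)\le C(n^{-1/2}+r_n).$$
Finally, the assumption gives $\varepsilon\ge c/p_n$. Since $4s>\beta$,
$$\|f-\Pi_{j_J}f\|_2^2\le M^2(n\sigma_J)^{-4s}\le C\big(\max\{p_n,(\log n)^2\}/n\big)^{4s}\le Cr_n.\qquad\square$$

### A.4 Proof for small penalties

**Proof of Proposition 4.3.** (*Part A: construction.*) Put $\varepsilon=p_n^{-1}\log n$, so that $c\le\varepsilon\le\sqrt{\log n}$. Let $r_n=(p_n/n)^\beta$, and let $j$ be the smallest integer with $2^{-2js}\le r_n$. Split the sample into three blocks of size $n'=\lfloor n/3\rfloor$, and put $\sigma=2^{j/2}/n'$. Then $\sigma\asymp r_n/p_n$, so $n^{-1/2+c}\le\sigma\le n^{-c}$.

Let $Y_0=U_{n'}(\Pi_{j_*})$ be computed on the first block. Let $Y$ be the average of $(\Pi_j-\Pi_{j_*})(X_a,X_b)$ over $a$ in the second block and $b$ in the third. Write
$$\theta=\mathbb EY=\|\Pi_jf\|_2^2-\|\Pi_{j_*}f\|_2^2,\qquad Z=(Y-\theta)/\sigma,\qquad t=T(f).$$
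Take $\varphi=\varphi(\cdot\,;\sigma,\varepsilon,n^{-M-1})$ and $\lambda=(M+1)p_n$. Then
$$\tfrac12e^{-\varepsilon(\lambda-y/\sigma)_+}\le\varphi'(y)\le2e^{-\varepsilon(\lambda-y/\sigma)_+}.\tag{A.11}$$
Define
$$\Psi(d,t)=\min_{z\ge0}\Big\{\frac{z^2}{2t}+2\varepsilon(d-z)_+\Big\}.$$
The minimum is attained at $z^*=\min\{d_+,2\varepsilon t\}$. The function $\Psi$ is $2\varepsilon$-Lipschitz in $d$ and $2\varepsilon^2$-Lipschitz in $t$. The estimators are
$$\tilde T_n=Y_0+\varphi(Y),\qquad\tilde V_n=\frac1n+\sigma^2\exp\big\{-\Psi\big(\lambda-Y/\sigma,\ \max\{Y_0,M^{-2}\}\big)\big\}.$$

(*Part B: moderate deviations.*) We show that, uniformly for $0\le z\le\log n$,
$$P(\pm Z>z)=(1+o(1))\big(1-\Phi(z/\sqrt t)\big)+\text{a negligible term}.\tag{A.12}$$
Let $\hat f_j$ and $\hat f_{j_*}$ be the histograms of the second block at the two levels. Then $Y$ is the average of $\zeta=\hat f_j-\hat f_{j_*}$ over the third block. Outside an event of negligible probability, the second block has three properties:

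- no interval of $\mathcal D_{j_*}$ contains more than $\log n$ points, by a binomial tail bound;
- the averages of $\Pi_jf$ and $\Pi_{j_*}f$ are within $n^{-1/2}\log n$ of their means, by Hoeffding's inequality;
- $U_{n'}(\Pi_j)\le M+1$, by Lemma A.1.

Condition on such a block. Then $\hat f_{j_*}\le C\log n$, $|\zeta|\le Cn\sigma^2\log n$, and $\int\zeta f=\theta+O(n^{-1/2}\log n)$. Let $N_I$ be the counts at level $j$, and let $f_I$ be the mean of $f$ on $I$. Splitting $N_I^2=N_I+N_I(N_I-1)$ gives
$$\frac{n'}{2^j}\int\hat f_j^2f=\frac1{n'}\sum_{I\in\mathcal D_j}N_I^2f_I=\|\Pi_jf\|_2^2+O(n^{-1/2}\log n)+O(n2^{-j})=t+O(n^{-c}).$$
Subtracting $\hat f_{j_*}+\int\zeta f=O(\log n)$ from $\hat f_j$ preserves this estimate, because $n2^{-j}\le n^{-c}$. Thus $Z$ is conditionally a sum of independent variables bounded by $O(n^{-c})$. Its conditional mean is $O(n^{-c})$ and its conditional variance is $t+O(n^{-c})$.

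We now use Cramér's theorem in the form of Feller (1943). If independent centered variables are bounded by $\gamma$ and have total variance $1$, the upper tail of their sum is $(1+o(1))(1-\Phi(z))$, uniformly for $0\le z\le z_n$, provided that $\gamma(1+z_n)^3\to0$. This proves (A.12).

(*Part C: the variance.*) Put $d=\lambda-\theta/\sigma$. Since $\Psi(d,t)\le2\varepsilon\lambda=O(\log n)$ and $|Z|\le Cn^3$, negligible terms can be ignored below.

By (A.11), $|\varphi(Y)-\varphi(\theta)|\le2\sigma|Z|e^{-\varepsilon(d-|Z|)_+}$. The function minimized in $\Psi$ exceeds its minimum by at least $(z-z^*)^2/(2t)$. Splitting according to the integer part of $|Z|$ and using (A.12), we get
$$\mathbb E(\varphi(Y)-\varphi(\theta))^2\le C\sigma^2e^{2\varepsilon-\Psi(d,t)}\sum_{k\ge0}(k+1)^2e^{-(k-z^*)^2/(2t)}\le\sigma^2e^{C\varepsilon-\Psi(d,t)}.\tag{A.13}$$
For the reverse bound, compare two independent copies of $Y$. Since $\varphi$ is increasing and convex, (A.11) and (A.12) give
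$$\operatorname{Var}\varphi(Y)\ge P(Z>z^*+1)\,P(Z\le z^*)\,\sigma^2\varphi'(\theta+\sigma z^*)^2\ge\sigma^2e^{-C\varepsilon-\Psi(d,t)}.$$

By (A.9), $\operatorname{Var}Y_0\asymp1/n$. Moreover, $Y_0$ is independent of $Y$. Hence $\operatorname{Var}\tilde T_n$ is within a factor $e^{C\varepsilon}$ of $n^{-1}+\sigma^2e^{-\Psi(d,t)}$. The Lipschitz properties of $\Psi$ now yield
$$|\log(\tilde V_n/\operatorname{Var}\tilde T_n)|\le C\varepsilon+2\varepsilon|Z|+2\varepsilon^2|Y_0-t|=O_p(\varepsilon),$$
since $Y_0-t=O_p(n^{-2s})$.

(*Part D: the risk.*) We have $0\le\theta-\varphi(\theta)\le\sigma\lambda=O(r_n)$ and $0\le t-\mathbb EY_0-\theta\le M^2r_n$. Since $\varphi$ is $1$-Lipschitz, $\|\varphi(Y)-\varphi(\theta)\|_{P,2}\le C\sigma$. The root mean squared error is therefore $O(r_n)$.

If in addition $f\in B^{1/4}_{2,\infty}$, then $t-\mathbb EY_0$ and $\theta$ are $O(n^{-1/2})$, and $0\le\varphi(\theta)\le\theta$. Thus $d\ge\lambda-1$. Since $t\le M$ and $\varepsilon^2\le\log n$,
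$$\Psi(d,t)\ge2\varepsilon d-2\varepsilon^2t\ge2\log n-2\varepsilon.$$
By (A.13), the root mean squared error is $O(n^{-1/2})$. □

### A.5 Proofs for the exact trade-off

**Proof of Corollary 4.4.** Necessity is claim 1 of Corollary 3.2. For sufficiency, it is enough to attain the accuracy $\Delta_n$.

If $p_n=O(\log n)$, then $\Delta_n\asymp p_n^{-1}\log n$, and Proposition 4.3 applies. If $p_n/\log n\to\infty$, then $\Delta_n\to0$ and $\Delta_n\ge n^{-1/2}$ for large $n$. Use Propositions 4.1 and 4.2 with $\varepsilon_n=\Delta_n$ and $\nu_n=0$. The parametric rate at each $f\in\mathcal F_s(M)\cap B^{1/4}_{2,\infty}$ follows from claim 1 of Proposition 4.2, applied with smoothness $1/4$. □

**Proof of Corollary 4.5.** The inequality $\beta<1/2-2s$ is equivalent to $s<(\sqrt2-1)/4$.

For attainability, take $\varepsilon_n=n^{-\beta}$ and $\nu_n=0$ in Section 4.1. If $\beta<1/2-2s$, apply claim 2 of Proposition 4.2 with $p_n=n^\beta\log n$. Otherwise apply claim 1. In both cases, Proposition 4.1 gives the required accuracy.

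Conversely, suppose that the error is $O_p(r_n)$ at each density, with $r_n=o(r_n^*)$. After increasing $r_n$ if necessary, write $r_n=(p_n/n)^\beta$ with $p_n\ge1$. If $\beta<1/2-2s$, then $p_n=o(n^\beta\log n)$. Otherwise $p_n=o(n^{1/2-2s})$. In both cases $G_n\to\infty$ for $q_n=n^{-1/2}$, and $n^\beta\Delta_n\to\infty$. By Proposition 3.1, no variance estimator has accuracy $n^{-\beta}$. □
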